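# DAMPING THE PIGEONHOLE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

In a crossed random effects model, the pigeonhole bootstrap estimates the variance of a mean with relative bias $O(\epsilon_N)$, for a design parameter $\epsilon_N$, when all variance components are bounded above and below. Without the lower bounds it can be off by a factor of three, and no bootstrap with fixed weights can guarantee a factor below two. We let the data choose the spread of the weights. One simple choice is never biased downward and has relative bias $O(\epsilon_N^2)$ under the original hypotheses. Two further choices remove the hypotheses on the variances altogether. If all rows and columns are long, or if their lengths agree to within a factor $N^{o(1)}$, the relative bias tends to zero uniformly over all independent effects with finite variances.

**1. Introduction.** Ratings of products by customers are dependent along both rows and columns, and most entries of the table are usually missing. Some customers and products are also far more variable than others. We want a bootstrap variance for the mean of such data that is right on average, without having to know where the variability is.

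McCullagh (2000) showed that resampling cannot be exact for this problem. Owen (2007) showed that resampling rows and columns independently is often close. Let $N$ be the sample size, let $\delta$ be the largest fraction of the data in one row or column, and let $\nu_A$ and $\nu_B$ be the size-biased mean row and column lengths. Put
$$\epsilon_N=\max(\delta,1/\nu_A,1/\nu_B).$$
The other terms in Owen's definition of $\epsilon_N$ are at most $\delta$. His Theorem 4 states that the relative bias is $O(\epsilon_N)$ as $\epsilon_N\to0$, provided that every row, column and error variance lies in a fixed compact subset of $(0,\infty)$. Owen and Eckles (2012) obtained the analogous result for product weights and any number of factors.

Owen also suggested subtracting the excess variance, and noted that the result may be negative. The two-way cluster estimator of Cameron, Gelbach and Miller (2011) makes such a subtraction. Yap (2024) proves it consistent under heterogeneity, assuming bounded fourth moments and no dominant cluster. Jing and Mikusheva (2026) and Chen (2026) develop exactly unbiased estimators from the MINQUE principle of Rao (1971). These are not constrained to be nonnegative, as a bootstrap variance must be.

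Other work concerns exchangeable arrays. Menzel (2021) shrinks bootstrap components by an estimated factor, and we borrow that idea. Davezies, D'Haultfœuille and Guyonvarch (2025) repair the sign by taking a maximum of standard errors. Hounyo, Lin, Song and Wang (2026) obtain a nonnegative unbiased variance estimate by replacing the sample mean with an average over random matchings.

We keep the sample mean and Owen's model, and ask what nonnegativity costs in bias. Theorem 1 gives a finite sample answer for one simple method. It improves $O(\epsilon_N)$ to $O(\epsilon_N^2)$, and it gives $O(\delta)$ uniformly over homogeneous models, including those with no row or column effects. Theorem 4 shows that for a wide class of patterns the asymptotic cost is zero, whatever the variances may be. A few observations may carry all of the variance, and no moment beyond the second need exist. We know of no earlier guarantee of this kind.

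Section 2 sets up notation and Section 3 defines the methods. Section 4 bounds their bias, and Section 5 evaluates one bound for the Netflix pattern. Section 6 shows that both independence and data-dependent weights are needed, and says what is left open. The proof of Theorem 2 is in the Appendix.

**2. Notation.** The observation pattern is fixed. An observed entry $e$ is a *cell*, and a nonempty row or column $v$ is a *line*. Line $v$ contains $n_v$ cells, with $n_{\min}\le n_v\le n_{\max}$, and $\delta=n_{\max}/N$. The lines and cells are the vertices and edges of a simple bipartite graph. The ratios $\nu_A$ and $\nu_B$ are the sums of $n_v^2/N$ over rows and over columns.

2.1. *Random effect model.* The data are
$$X_e=\mu+\sum_{v\ni e}a_v+\varepsilon_e. \tag{1}$$
The $a_v$ and $\varepsilon_e$ are independent, with mean zero and finite variances $\sigma_v^2$ and $\sigma_e^2$. Their distributions are otherwise arbitrary. The model is *homogeneous* if all rows share one variance, all columns another and all errors a third. Indices $k$ and $l$ run over lines and cells together. Each is viewed as a set of cells, and $n_e=1$.

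2.2. *Linear statistics.* The sample mean $\hat\mu$ has variance $V/N^2$, where
$$V=\sum_k n_k^2\sigma_k^2.$$
We assume $V>0$ and estimate $V$. Our bounds involve
$$W=\sum_e\operatorname{Var}(X_e),\qquad \Lambda=\max_v\sum_{e\in v}\operatorname{Var}(X_e),\qquad \rho=\frac1V\sum_v n_v\sigma_v^2 .$$
Note that $\Lambda\le W\le V$. By Theorem 3 of Owen (2007), $N^2$ times the pigeonhole variance has expectation
$$V+2W+O(\delta V). \tag{2}$$
Put $Y_e=X_e-\hat\mu$ and $T_v=\sum_{e\in v}Y_e$, and let $Q_1=\sum_vT_v^2$ and $Q_2=\sum_eY_e^2$. We write $x^\pm=\max(\pm x,0)$.

LEMMA 1. (a) *If the $\xi_k$ are independent and centered with finite variances, then*
$$E\Big(\sum_{k\ne l}q_{kl}\xi_k\xi_l\Big)^2\le2\sum_{k\ne l}q_{kl}^2\,E\xi_k^2\,E\xi_l^2 .$$
(b) *If $D\ge0$ is $\mathcal G$-measurable and $E(L^2\mid\mathcal G)\le KD$ for a constant $K$, then $E(L-cD)^+\le K/(4c)$ for every $c>0$.*

PROOF. For (a), products indexed by different unordered pairs are orthogonal. For (b), use $(L-cD)^+\le L^2/(4cD)$ when $D>0$. When $D=0$ we have $L=0$ almost surely. □

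**3. Bootstrap methods.**

3.1. *Damped weights.* Give each line an independent gamma weight with mean 1 and variance $\tau^2$. As in Owen and Eckles (2012), give cell $e$ the product $w_e$ of its two line weights, and recompute the mean. We follow Owen (2007) in measuring bootstrap variance by the delta method. Multiplied by $N^2$, it is
$$E_*\Big(\sum_ew_eY_e\Big)^2=\tau^2Q_1+\tau^4Q_2 .$$
Taking $\tau=1$ mimics the pigeonhole bootstrap.

Now let $\hat V\ge0$ be any statistic that vanishes when the data are constant. The *damped bootstrap* based on $\hat V$ chooses $\tau\ge0$ so that $\tau^2Q_1+\tau^4Q_2=\hat V$. The whole problem is therefore to find a nonnegative $\hat V$ with small bias. We give three.

3.2. *Truncation.* For a vector $\omega$ indexed by cells, let $\bar\omega_v$ be its average on line $v$, and put
$$\beta_e=\frac1N\Big(\omega_e+\sum_{v\ni e}(n_v-1)\bar\omega_v\Big),\qquad \bar\beta=\frac1N\sum_e\beta_e .$$
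Suppose that $\delta\le1/60$. The map $\omega\mapsto2\beta-\bar\beta$ has norm at most $6\delta$ in $\ell_\infty$. Hence the equations
$$\omega_e=1+2\beta_e-\bar\beta \tag{3}$$
have a unique solution, and it satisfies $\|\omega-1\|_\infty\le h:=6\delta/(1-6\delta)\le1/9$. Fixed point iteration finds it at a cost of $O(N)$ per step. Define
$$F=\sum_v\bar\omega_vT_v^2-\sum_e\Big(\sum_{v\ni e}\bar\omega_v-\omega_e\Big)Y_e^2,\qquad \hat V_1=F^+ .$$
The statistic $F$ is an estimator of Rao's type, and its unbiasedness is not a new idea. What we add is a bound on the effect of truncating it.

3.3. *Merging.* Truncation is costly when a few cells dominate. The second method joins the row and column of each unusually large cell. Fix an integer $J\ge4$, and put
$$\eta=J^{-1/2},\qquad \kappa_s=2^{-12^s},\qquad \lambda=\kappa_J^{-3}.$$
All of the following draws are independent of the data.

1. Draw $s$ uniformly from $\{1,\dots,J\}$ and set $\kappa=\kappa_s$. Hold out each cell independently with probability $\kappa$. The other cells are *working* cells.
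2. Put $y_e=Y_e$, and let $T'_v$ be the total of $y_e$ over the working cells of $v$. Let $z$ list all the $T'_v$ and all the $y_e$, and put $S=\|z\|$.
3. Let $y_{\max}$ be the largest held-out $|y_e|$, or 0 if no cell is held out. Draw $u\sim U[1,2]$ and $-\log\theta\sim U[\lambda,2\lambda]$, and set $t=u\max(y_{\max},\theta S)$.
4. Draw $\pi\sim U[1-\eta,1]$, and make each working cell *eligible* independently with probability $\pi$. A working cell is *open* if it is eligible and $|y_e|>t$. Otherwise it is *closed*.

The *clusters* $\Gamma$ are the connected components of the graph formed by the lines and the open cells. A working cell is *internal* if its two lines are in one cluster, and *crossing* otherwise. Set
$$\Phi(z)=\sum_\Gamma\Big(\sum_{v\in\Gamma}T'_v-\sum_{e\text{ internal to }\Gamma}y_e\Big)^2-\sum_{e\text{ crossing}}y_e^2 .$$
The estimate $\hat V_2$ is the average of $\Phi(z)^+$ over the auxiliary draws.

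3.4. *Widening.* For short lines we use larger neighborhoods instead. Call two cells adjacent if they share a line, and let $d(e,f)$ be the resulting graph distance. For an integer $J\ge1$, define
$$\hat V_3=\frac1J\sum_{s=1}^J\Big(\sum_{e,f:\ d(e,f)\le2^s}Y_eY_f\Big)^+ .$$

**4. Variances.**

4.1. *The cost of truncation.*

LEMMA 2. *If $\delta\le1/60$, then $EF=V$. This requires only that the effects be uncorrelated.*

PROOF. Write $F=\sum_kc_k(\sum_{e\in k}Y_e)^2$, where $c_v=\bar\omega_v$ and $c_e=\omega_e-\sum_{v\ni e}\bar\omega_v$. Then
$$\sum_{k\ni e}c_k=\omega_e,\qquad \sum_{k\ni e}c_kn_k=N\beta_e,\qquad \sum_kc_kn_k^2=N^2\bar\beta .$$
Two distinct cells of a line lie together in no other $k$. Using a subscript $l$ on a bar for the average over $l$, we get
$$\sum_kc_k|k\cap l|^2=\sum_{e\in l}\omega_e+n_l(n_l-1)\bar\omega_l=n_l^2\bar\omega_l .$$
By (3), the coefficient of $\sigma_l^2$ in $EF$ is therefore
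$$\sum_kc_k\Big(|k\cap l|-\frac{n_kn_l}N\Big)^2=n_l^2(\bar\omega_l-2\bar\beta_l+\bar\beta)=n_l^2 .\qquad\square$$

LEMMA 3. *For every pattern and every model (1), $E(\tfrac32Q_2-Q_1)^+\le84\Lambda$.*

PROOF. If $n_v=1$, absorb $a_v$ into the error of its cell and set $a_v=0$. This does not change $\Lambda$.

Let $B$ map a vector on cells to its line totals, and put $\alpha=B^{\mathsf T}a$, so that $X=\mu+\alpha+\varepsilon$. Let $P$ project orthogonally to the vector $(n_v)$, and put $A=PB$. Then $Q_1\ge\|A(\alpha+\varepsilon)\|^2$ and $Q_2\le\|\alpha+\varepsilon\|^2$. Therefore $\frac32Q_2-Q_1\le D_1+D_2+D_3+D_4$, where
$$D_1=\tfrac32\|\varepsilon\|^2-\|A\varepsilon\|^2,\qquad D_2=3\langle\varepsilon,\alpha\rangle-\tfrac18\|\alpha\|^2,$$
$$D_3=-2\langle B\varepsilon,A\alpha\rangle-\tfrac18\|A\alpha\|^2,\qquad D_4=\tfrac{13}8\|\alpha\|^2-\tfrac78\|A\alpha\|^2 .$$
For any fixed vector $x$ on lines,
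$$E\langle B\varepsilon,x\rangle^2=\sum_e\sigma_e^2\Big(\sum_{v\ni e}x_v\Big)^2\le2\Lambda\|x\|^2 . \tag{4}$$
Also $\sigma_e^2\le\Lambda$. Conditioning on $a$, Lemma 1(b) gives $ED_2^+\le18\Lambda$ and $ED_3^+\le16\Lambda$.

For $D_1$, inequality (4) gives $E(\|B\varepsilon\|^2-\|A\varepsilon\|^2)\le2\Lambda$. We next use the standard decoupling device [de la Peña and Giné (1999)]. Write $\varepsilon=\varepsilon'+\varepsilon''$ by assigning each cell to one part with a fair coin. Over the coins, $\langle B\varepsilon',B\varepsilon''\rangle$ has mean $\frac14\|B\varepsilon\|^2-\frac12\|\varepsilon\|^2$, and $\|B\varepsilon''\|^2$ has mean $\frac14\|B\varepsilon\|^2+\frac12\|\varepsilon\|^2$. Hence
$$\tfrac32\|\varepsilon\|^2-\|B\varepsilon\|^2=E_{\rm coins}\big[-\tfrac72\langle B\varepsilon',B\varepsilon''\rangle-\tfrac12\|B\varepsilon''\|^2\big].$$
Apply Jensen's inequality, and then (4) and Lemma 1(b) given the coins and $\varepsilon''$. The positive part has mean at most $\frac{49}4\Lambda$. Thus $ED_1^+\le\frac{57}4\Lambda$.

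For $D_4$, put $D=\sum_vn_va_v^2$, $\bar\alpha=N^{-1}\sum_vn_va_v$ and $\tilde a_v=a_v-\bar\alpha/2$. Then $P\tilde a=\tilde a$ and $\sum_vn_v\tilde a_v^2=D-N\bar\alpha^2/2$. At most $2N$ lines have $n_v=1$, and each has $\tilde a_v^2=\bar\alpha^2/4$, so $2\|\tilde a\|^2\le D$. Consequently
$$\|A\alpha\|^2\ge4\langle A\alpha,\tilde a\rangle-4\|\tilde a\|^2\ge4\|\alpha\|^2-4N\bar\alpha^2-2D .$$
Write $\|\alpha\|^2=D+L$, where $L=2\sum_e\prod_{v\ni e}a_v$. Then
$$D_4\le-\tfrac{15}8L-\tfrac18D+\tfrac72N\bar\alpha^2 .$$
Since $n_v\sigma_v^2\le\Lambda$, we have $E(N\bar\alpha^2)\le2\Lambda$. Let $D_A\le D$ be the contribution of the rows to $D$. Given the row effects, the Cauchy–Schwarz inequality within each column bounds the second moment of $L$ by $4\Lambda D_A$. Lemma 1(b) now gives $ED_4^+\le(\frac{225}8+7)\Lambda$. The four bounds add to less than $84\Lambda$. □

THEOREM 1. *For every pattern with $\delta\le1/60$ and every model (1),*
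$$V\le E\hat V_1\le V+75\Lambda .$$

PROOF. By Lemma 2, $E\hat V_1=V+EF^-$. We also have
$$F\ge(1-h)Q_1-(1+3h)Q_2\ge\tfrac89\big(Q_1-\tfrac32Q_2\big).$$
Now apply Lemma 3. □

The excess $2W$ in (2) is a sum over the whole table. It has been replaced by a sum over a single line.

COROLLARY 1. *Suppose that $\delta\le1/60$.*

(a) *In every homogeneous model, $0\le E\hat V_1/V-1\le75\,\delta W/V\le75\delta$.*

(b) *If all variances lie in a fixed compact subset of $(0,\infty)$, then*
$$0\le\frac{E\hat V_1-V}V=O\Big(\frac{\delta}{\nu_A+\nu_B}\Big)=O\big(\min(\epsilon_N^2,\,N^{-1/2})\big).$$

PROOF. In (a), $\Lambda=\delta W$. In (b), $\Lambda=O(\delta N)$, while $V$ is at least a constant times $N(\nu_A+\nu_B)$. Finally $\nu_A+\nu_B\ge\max(1,N\delta^2)\ge\delta\sqrt N$. □

Theorem 1 cannot be improved to $o(\Lambda)$ for this estimator. In a complete $n\times n$ table, let $\varepsilon_{11}$, $\varepsilon_{12}$ and $\varepsilon_{21}$ be random signs, and let all other effects vanish. Then $V=3$ and $\Lambda=2$. As $n\to\infty$, $F\to3+2\varepsilon_{11}(\varepsilon_{12}+\varepsilon_{21})$, so $E\hat V_1-V\to1/4$. The other two methods remove this kind of bias.

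4.2. *Long lines.*

THEOREM 2. *There are an absolute constant $K_0$, and constants $K_J$ depending only on $J$, such that for every pattern and every model (1),*
$$\Big|\frac{E\hat V_2}V-1\Big|\le\frac{K_0}{\sqrt J}+K_J\sqrt{\rho+\delta}.$$
*Moreover, $\rho+\delta\le2/n_{\min}$.*

PROOF. See the Appendix.

Owen's hypotheses imply $\rho+\delta=O(\epsilon_N)$. Enlarging the error variances in any way only decreases $\rho$.

4.3. *Short lines.*

THEOREM 3. *For every pattern and every model (1),*
$$\Big|\frac{E\hat V_3}V-1\Big|\le\sqrt{\frac6J}+\frac{3(2n_{\max})^{2^J}}N .$$

PROOF. Fix $r=2^s$. Let $G_{ef}=1\{d(e,f)\le r\}$ and $B_e=\{f:G_{ef}=1\}$. Then $|B_e|\le b:=(2n_{\max})^{r}$. Put $F_r=\sum_{e,f}G_{ef}(X_e-\mu)(X_f-\mu)$.

We have $E(\hat\mu-\mu)^2=V/N^2$. All covariances are nonnegative, so $\sum_e|B_e|X_e$ has variance at most $b^2V$. Replacing $\mu$ by $\hat\mu$ therefore changes $F_r$ by at most $3bV/N$ in $L^1$.

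Put $\xi_v=n_va_v$ and $\xi_e=\varepsilon_e$. Then $F_r=\sum_{k,l}\bar G_{kl}\xi_k\xi_l$, where a bar denotes the average over $e\in k$ and $f\in l$. Since $\bar G_{kk}=1$, we have $EF_r=V$. It remains to bound $EF_r^-$.

Define a probability on cells by $p_e=V^{-1}\sum_{k\ni e}n_k\sigma_k^2$. Discard effects of variance zero, and work on the support of $p$. Let
$$H_{ef}=\frac{p(B_e\cap B_f)}{p(B_e\cup B_f)}.$$
This is the probability that an IID sequence from $p$ first enters $B_e$ and $B_f$ at the same time [Broder (1997)]. Hence $H$ is positive semidefinite.

Put $x_e=p\{f:r<d(e,f)\le2r\}$ and $\bar x_s=\sum_ep_ex_e$. If $d(e,f)\le r$, then
$$1-H_{ef}\le\frac{x_e}{p(B_e)}+\frac{x_f}{p(B_f)}.$$
If $d(e,f)>2r$, then $H_{ef}=0$. It follows that $\sum_{e,f}p_ep_f|G_{ef}-H_{ef}|\le3\bar x_s$.

The matrix $\bar H$ is positive semidefinite with diagonal at most 1, so
$$F_r\ge\sum_{k\ne l}(\bar G_{kl}-\bar H_{kl})\xi_k\xi_l .$$
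By Lemma 1(a), the right side has second moment at most $2V^2\sum_{e,f}p_ep_f|G_{ef}-H_{ef}|\le6V^2\bar x_s$. Thus $EF_r^-\le V\sqrt{6\bar x_s}$. The annuli for different $s$ are disjoint, so $\sum_s\bar x_s\le1$. Averaging over $s$ completes the proof. □

4.4. *Mean consistency.*

THEOREM 4. *Consider a sequence of patterns with $N\to\infty$, for which either $n_{\min}\to\infty$ or $n_{\max}/n_{\min}=N^{o(1)}$. There is a damped bootstrap, with tuning chosen from the pattern alone, whose variance $\hat V/N^2$ satisfies*
$$\sup\Big|\frac{E\hat V-V}{V}\Big|\to0 .$$
*The supremum is over all $\mu$ and all independent centered effects with $0<V<\infty$.*

PROOF. In either case,
$$M_N=\max\{n_{\min},\ \log N/\log(2n_{\max})\}\to\infty .$$
Let $J\to\infty$ so slowly that $K_J/\sqrt{M_N}\to0$ and $2^J\le M_N/2$. If $M_N=n_{\min}$, use $\hat V_2$ and Theorem 2. Otherwise use $\hat V_3$ and Theorem 3, whose second term is then at most $3N^{-1/2}$. □

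The theorem covers complete tables whose two dimensions grow at any relative rate. It also covers sparse patterns with bounded line lengths, and patterns of any density with comparable line lengths.

**5. Netflix movie ratings example.** The counts reported by Owen (2007) give $\delta\doteq0.00232$, $\nu_A\doteq646$ and $\nu_B\doteq56{,}200$. Consider a homogeneous model on this pattern.

Suppose first that there are no customer or movie effects. The expected pigeonhole variance is then about three times the truth. By Corollary 1(a), the ratio for $\hat V_1$ lies between 1 and 1.18.

Suppose instead that the three variance components are equal. The relative bias of $\hat V_1$ is then below $10^{-5}$, while $\epsilon_N\doteq0.00232$. Both statements hold for every distribution of the effects.

**6. Discussion.**

6.1. *Relaxing independence.* Owen's formulas remain valid for uncorrelated effects. Theorem 4 does not, and the loss can be determined sharply. The following is a quantitative form of McCullagh's obstruction that applies to arbitrary statistics.

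THEOREM 5. *Allow the centered effects in (1) to be merely uncorrelated.*

(a) *If $\delta\le1/60$, then $1\le E\hat V_1/V\le2+20\delta$.*

(b) *In a complete table with at least two rows and two columns, every statistic $\hat V\ge0$ satisfies*
$$\sup E\hat V/V\ge2\inf E\hat V/V ,$$
*with both extremes taken over these models. If $\hat V$ is a quadratic form, the same holds over independent effects.*

PROOF. Part (a) follows from Lemma 2, since $F^-\le(1+20\delta)Q_2$ and $EQ_2\le W\le V$.

For (b), let $c$ be the infimum. Let $P_0,P_A,P_B,P_{AB}$ be the ANOVA projections for the grand mean, rows, columns and interaction. The law $\mathcal N(0,3P_0+3P_A)$ is a pure row effects model with $V=3N$, so it has $E\hat V\ge3Nc$. The same holds for columns.

Now take $a=0$, and draw $\varepsilon$ from the equal mixture of the three laws $\mathcal N(0,P_0+3P)$ with $P\in\{P_A,P_B,P_{AB}\}$. Its covariance is the identity, so $V=N$. Average over $\mu\sim\mathcal N(0,2/N)$. The data then follow each of the two earlier laws with probability $1/3$, so the average of $E\hat V$ is at least $2Nc$. For a quadratic form, the mixture can be replaced by IID normal errors without changing $E\hat V$. □

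When the distribution of the weights does not depend on the data, the delta method variance is a nonnegative quadratic form. Theorem 4 is therefore out of reach for every such bootstrap.

6.2. *What remains open.* Some patterns have both very short lines and lines whose length is a power of $N$. For these we obtain mean consistency when $\delta\le1/60$ and $\Lambda/V\to0$, or when $\rho+\delta\to0$. We do not know whether $\delta\to0$ alone allows the uniform conclusion of Theorem 4.

The rates that our proof gives for Theorem 4 are iterated logarithms. That theorem shows what is possible, and $\hat V_1$ is the method meant for computation. Like Owen's theorem, all of our results concern the expected bootstrap variance. They make no claim about the coverage of intervals.

## APPENDIX: PROOF OF THEOREM 2

Clearly $\rho\le1/n_{\min}$. The $n_v$ lines that cross $v$ are disjoint, so $N\ge n_vn_{\min}$ and $\delta\le1/n_{\min}$. This proves the last assertion. Below, implied constants are absolute.

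Let $\Phi_0$ be the value of $\Phi$ when no cell is open. If $m_0$ cells are open, the nontrivial clusters contain at most $m_0$ rows, $m_0$ columns and $m_0^2$ internal cells. Hence
$$\Phi(z)=\Phi_0(z)+z^{\mathsf T}Mz,\qquad \|M\|_F\le2(m_0+1)^2, \tag{5}$$
because $M$ involves at most $(m_0+1)^2$ coordinates and has entries bounded by 2.

*Step 1: An idealized input.* Fix all auxiliary draws except $u$. Let $g(z)=E_u\Phi(z)^+$, now defined for an arbitrary vector $z$. We claim that
$$|g(z)-g(z')|\le K'_J\|z-z'\|\,(\|z\|+\|z'\|), \tag{6}$$
where $K'_J$ depends only on $J$.

Since $m_0\le\theta^{-2}\le e^{4\lambda}$, the quadratic forms in (5) have operator norms bounded in terms of $J$. By homogeneity we may assume $\|z\|=1\ge\|z'\|$. Put $d=\|z-z'\|$. The claim is immediate if $d\ge\theta/6$.

Otherwise, the two thresholds differ by at most $2d$. A cell that is open for just one of the two inputs has $\big||y_e|-t\big|\le3d$, and hence $|y_e|>\theta/2$. There are at most $4\theta^{-2}$ such candidates, and each has probability at most $6d/\theta$ over $u$. So the two open sets agree except with probability at most $24d\theta^{-3}$. This proves (6).

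Let $n'_v$ count the working cells of $v$, and put $\xi_v=n'_va_v$ and $\xi_e=\varepsilon_e$. Define the ideal input $z^0$ by
$$y_e=\xi_e,\qquad T'_v=\xi_v+\sum_{e\in v,\ e\text{ working}}\xi_e .$$
Given the held-out set, $E\|z^0\|^2\le3V$.

The difference $z-z^0$ has two parts. The part due to line effects has expected squared norm at most $2\rho V$. The part due to $\hat\mu-\mu$ has expected squared norm at most $(N+\sum_vn_v^2)V/N^2\le3\delta V$. By (6) and the Cauchy–Schwarz inequality,
$$|E\hat V_2-E\Phi(z^0)^+|\le K_J\sqrt{\rho+\delta}\;V .$$
From now on the input is $z^0$. It suffices to prove
$$|E\Phi^+-V|=O(\eta V). \tag{7}$$

*Step 2: Reductions.* Every centered law on $\mathbb R$ is a mixture of centered laws on at most two points [Kallenberg (2002), Chapter 14]. The bound (7) is preserved by mixing. We may thus assume that each $\varepsilon_e$ takes at most two values. By homogeneity, we may also assume $V=1$.

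Let $m$ count the cells with $|\varepsilon_e|>y_{\max}$, so that $m_0\le m$. If $m\ge i$, then none of the $i$ largest cells was held out. Given $s$, this has probability $(1-\kappa)^i$. Therefore
$$E\big((m+1)^q\mid s\big)=O(\kappa^{-q}),\qquad 0\le q\le8 . \tag{8}$$

For fixed clusters, expand $\Phi$ as a polynomial in the $\xi_k$. A crossing cell appears in two cluster totals and is subtracted once. Hence
$$\Phi=\sum_k\xi_k^2+\sum_{k\ne l}g_{kl}\xi_k\xi_l+\sum_{e\ne f}1\{e\parallel f\}\,\varepsilon_e\varepsilon_f , \tag{9}$$
with sums over lines and working cells. Here $g_{kl}$ indicates that some cluster contains both a line of $k$ and a line of $l$. The only line of $v$ is $v$ itself, and the lines of $e$ are its row and column. The notation $e\parallel f$ means that $e$ and $f$ are crossing cells that join the same two clusters.

*Step 3: Fixing the scale.* We show that $\theta S$ may be replaced by $\theta$ in the threshold.

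Let $\Delta_{ij}$ be the product $z^0_iz^0_j$ with its terms $\xi_k^2$ deleted, and put $H^2=\sum_{i,j}\Delta_{ij}^2$. Lemma 1(a), applied given the held-out set, yields $EH^2\le18$.

By (9), $\Phi$ and $\Phi_0$ have the same square terms. Thus $\Phi-\Phi_0=\sum_{i,j}M_{ij}\Delta_{ij}$. For either threshold, (5) now gives
$$|\Phi-\Phi_0|\le2(m+1)^2\min(S^2,H).$$
The right side does not involve $\theta$. If $S=0$, both versions of $\Phi$ vanish. Otherwise, given all other variables, the laws of $\theta S$ and $\theta$ are within $|\log S|/\lambda$ in total variation. The replacement therefore changes $E\Phi^+$ by at most
$$\frac4\lambda\,E\big[(m+1)^2\min(S^2,H)\,|\log S|\big].$$
For $S\le1$ use $S^2|\log S|\le1$. For $S>1$ use Hölder's inequality with exponents $4,2,4$, together with (8) and $ES^2\le3$. The change is $O(\kappa_J^{-2}/\lambda)=O(\eta)$.

From now on $t=u\max(y_{\max},\theta)$. Until the final paragraph we condition on $s$, and we put $I_s=(\kappa^3,\kappa^{1/4}]$. Since $Ey_{\max}^2\le\kappa$ and $\theta\le\kappa$, we have $Et^2\le8\kappa$. Hence
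$$\Pr(t>\kappa^{1/4})\le8\sqrt\kappa . \tag{10}$$
Let $\mathcal G$ be generated by the held-out set, the held-out errors, $u$ and $\theta$. Given $\mathcal G$, the threshold is fixed, and the $\xi_k$ in (9) are independent and centered.

*Step 4: The mean of $\Phi$.* The first sum in (9) has mean in $[1-2\kappa,1]$. A shortest open path from a line of $k$ to a line of $l$ uses neither $k$ nor $l$ as an edge. So, given $\mathcal G$, the indicator $g_{kl}$ does not depend on $\xi_k$ or $\xi_l$. The second sum therefore has mean zero.

For the third sum, condition on $\mathcal G$ and $\pi$. For working cells, put
$$p_e=\Pr(|\varepsilon_e|>t\mid\mathcal G),\qquad d_e=E(\varepsilon_e1\{|\varepsilon_e|>t\}\mid\mathcal G).$$
These cells are open independently with probabilities $\pi p_e$. Let $P_{ef}=P_{fe}$ be the conditional probability that $e\parallel f$ would hold if both cells were declared closed. Parallel cells must be closed, so the third sum has conditional mean
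$$\pi^2\sum_{e\ne f}d_ed_fP_{ef}. \tag{11}$$
We have $|d_e|\le\sigma_e\sqrt{p_e}$, and centering gives $|d_e|\le t$. Since $\varepsilon_e$ takes at most two values, $|d_e|$ is either 0 or the nonrandom number $\gamma_e=E|\varepsilon_e|/2$.

Consider first the pairs with $|d_e|,|d_f|>\kappa^3$. Using $2|d_ed_f|\le\sigma_e^2p_f+\sigma_f^2p_e$, their absolute contribution to (11) is at most
$$\sum_{e:\ \kappa^3<\gamma_e\le t}\sigma_e^2\sum_{f\ne e}p_fP_{ef}.$$
With $e$ deleted, $P_{ef}$ is the probability that $f$ is pivotal for the event that the two lines of $e$ are connected. Russo's (1981) formula states that the derivative of the probability of an increasing event, with respect to the probability that one edge is open, is the probability that this edge is pivotal. Thus $\sum_fp_fP_{ef}$ is the derivative in $\pi$ of a probability. Its average over $\pi\in[1-\eta,1]$ is at most $1/\eta$. By (10), these pairs contribute at most
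$$\frac1\eta\Big(\sum_{e:\ \gamma_e\in I_s}\sigma_e^2+8\sqrt\kappa\Big)$$
in expectation.

The remaining pairs contribute at most $2\kappa^3\sum_e|d_e|\sum_{f\ne e}P_{ef}$. For a given $e$, at most $m$ pivotal cells are open. The closed pivotal cells join two clusters that have at most $m+2$ lines in all, so there are at most $(m+2)^2/4$ of them. Hence
$$\sum_{f\ne e}P_{ef}\le E\big((m+1)^2\mid\mathcal G\big).$$
Also $\sum_e|d_e|\le(\sum_ep_e)^{1/2}\le E(m\mid\mathcal G)^{1/2}$. By Jensen's inequality and (8), the expected contribution is at most $2\kappa^3E(m+1)^{5/2}=O(\sqrt\kappa)$. We conclude that
$$|E\Phi-1|\le\frac1\eta\Big(\sum_{e:\ \gamma_e\in I_s}\sigma_e^2+O(\sqrt\kappa)\Big). \tag{12}$$

*Step 5: The negative part.* Put $b_v=n_v^2\sigma_v^2+\sum_{e\in v}\sigma_e^2$, so that $\sum_vb_v\le2$. Let $\mathcal L=\{v:b_v\le\kappa^2\}$, and let $\mathcal U$ be the set of lines containing an open cell. Then $|\mathcal L^c|\le2\kappa^{-2}$ and $|\mathcal U|\le2m$.

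Each line outside $\mathcal U$ is a cluster by itself. Its squared total is at least $\Delta_{vv}$ plus the sum of $\varepsilon_e^2$ over its working cells. Therefore
$$\Phi\ge\sum_{v\in\mathcal L\setminus\mathcal U}\Delta_{vv}-\sum_{e\in\mathcal B}\varepsilon_e^2 ,$$
where $\mathcal B$ is the set of closed working cells with both lines in $\mathcal U\cup\mathcal L^c$.

Two lines share at most one variable, so the $\Delta_{vv}$ are orthogonal. By Lemma 1(a), $\sum_{v\in\mathcal L}E\Delta_{vv}^2\le4\kappa^2$. Treat the sum over $\mathcal L$ by orthogonality, and the sum over $\mathcal L\cap\mathcal U$ by the Cauchy–Schwarz inequality. This gives
$$E\Big|\sum_{v\in\mathcal L\setminus\mathcal U}\Delta_{vv}\Big|\le2\kappa+2\kappa\sqrt{2Em}=O(\sqrt\kappa).$$

Next, $|\mathcal B|\le(m+\kappa^{-2})^2$. By (8), the cells of $\mathcal B$ with $|\varepsilon_e|\le\kappa^3$ contribute $O(\kappa^2)$ in expectation.

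A closed working cell with $|\varepsilon_e|>\kappa^{1/4}$ is either ineligible, or else $t>\kappa^{1/4}$. Given the held-out set, both events are independent of $\varepsilon_e$. By (10), such cells contribute at most $\eta+8\sqrt\kappa$. All other cells of $\mathcal B$ have $|\varepsilon_e|\in I_s$. Hence
$$E\Phi^-\le\eta+O(\sqrt\kappa)+\sum_eE\big(\varepsilon_e^21\{|\varepsilon_e|\in I_s\}\big). \tag{13}$$

Finally, average (12) and (13) over $s$. The intervals $I_s$ are disjoint, because $\kappa_{s+1}^{1/4}=\kappa_s^3$. Also $\sum_s\sqrt{\kappa_s}\le1$ and $\sum_e\sigma_e^2\le1$. It follows that
$$|E\Phi^+-1|\le|E\Phi-1|+E\Phi^-=O\Big(\eta+\frac1{\eta J}\Big)=O(\eta).$$
Together with Step 3, this proves (7). □
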